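# A Short Proof of NP-Hardness for the Ring Spur Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Ring Spur Assignment Problem (RSAP) asks for a cheapest network made of disjoint bounded local rings, spurs attached to those rings, and a tertiary ring that meets every local ring. Carroll, Fortz, Labbé and McGarraghy showed that it is NP-hard by proving the NP-completeness of RSAP-3D, the decision problem in which every vertex must lie on a triangular local ring. We give a simpler proof of their theorem: take an instance of Hamiltonian Cycle and hang a triangle on each vertex. Adding one leaf per triangle shows that, for every fixed ring bound $R\ge 3$, it is NP-complete to decide whether a given graph has a feasible RSAP topology, even when spurs are allowed.

**Keywords:** Survivable Network Design, Ring Spur Assignment, NP-Hardness Proof, Hamiltonian Cycle

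## 1 Introduction

A telecommunications network built from rings can survive the loss of a link, since traffic can travel the other way round. An operator who must work with existing links therefore has reason to ask whether they contain a suitable system of rings. The Ring Spur Assignment Problem (RSAP) models this question. Locations are placed on small local rings or attached to them by spurs, and one further ring joins the local rings together.

Carroll et al. (2013) solve the RSAP by branch-and-cut and establish its NP-hardness. Their reduction encodes an exact cover in the choice of local rings, and then threads the joining ring through the construction. We leave no choice of local rings at all. Finding the joining ring then becomes exactly the problem of finding a Hamiltonian cycle, and the proof needs no case analysis.

Section 2 defines the RSAP and Section 3 reviews related work. Section 4 contains the proof and its extension to every fixed ring bound. We conclude in Section 5.

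## 2 The Ring Spur Assignment Problem (RSAP)

Graphs are finite, simple and undirected. A cycle is always simple and has at least three vertices. The following problem is that of Carroll et al. (2013).

**Instance:**

- a graph $G=(V,E)$ with $|V|\ge 6$,
- a cost $c_{ij}\ge 0$ for each edge $\{i,j\}$, and a spur penalty factor $b$,
- an integer ring bound $R\ge 3$.

**Problem:** Find a feasible topology of least cost, or report that there is none. A *feasible topology* consists of:

- vertex-disjoint cycles with at most $R$ vertices each, called *local rings*,
- for each vertex on no local ring, one edge, called a *spur*, joining it to a vertex of a local ring,
- a cycle, called the *tertiary ring*, that uses only vertices of local rings and meets every local ring.

An edge costs $c_{ij}$ for each ring that uses it, and $bc_{ij}$ if it is a spur.

Carroll et al. also give the vertices co-ordinates, and they accept spurs only when no topology without spurs exists. Neither convention affects whether a feasible topology exists, which is the only question we shall need to ask.

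## 3 Survivable Network Design Problems

Carroll and McGarraghy (2009) argued that the RSAP inherits NP-hardness from the SONET Ring Assignment Problem of Goldschmidt et al. (2003). As Carroll et al. (2013) point out, the latter problem has capacity restrictions that RSAP solutions need not satisfy, so they give a direct proof.

That proof is the closest earlier work, and the only complete one known to us. It starts from Exact Cover by 3-Sets and extends the construction that Garey and Johnson (1979) use for Partition into Triangles. Each 3-element set contributes nine new vertices and 21 edges. These vertices are divided into triangles in one of two ways, and each way has its own route for the tertiary ring. Monemi and Gelareh (2017) later gave a more compact integer programming model for the RSAP.

The link between ring design and Hamiltonian cycles is well known. For example, the Ring Star Problem of Labbé et al. (2004) is NP-hard because it becomes the Travelling Salesman Problem when the ring must visit every vertex; see Liefooghe et al. (2008). In the RSAP the local rings are bounded and the tertiary ring may skip vertices, so something must force it to visit them.

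For this we borrow a folklore device. If a leaf is attached to every vertex of a graph, any cycle that dominates the new graph must contain all the original vertices. We attach triangles in place of leaves. The device is not new; our contribution is to observe that it settles the complexity of the RSAP.

## 4 Complexity of the RSAP

The proofs use one outside result: the following problem is NP-complete (Karp, 1972). We call it Hamiltonian Cycle.

**Instance:** A graph $H$ with $n\ge 3$ vertices.

**Question:** Is there a cycle through all the vertices of $H$?

The decision problem RSAP-3D of Carroll et al. (2013) is the case with $R=3$ and no spurs.

**Instance:** A graph $G=(V,E)$ with $|V|\ge 6$ and $|V|$ divisible by three.

**Question:** Can $V$ be partitioned into triangles of $G$ (the local rings) so that some cycle of $G$ (the tertiary ring) meets every one of them?

**Theorem 4.1** (Carroll et al., 2013)**.** *RSAP-3D is NP-complete.*

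*Proof.* A proposed partition and cycle can be checked in polynomial time, so the problem is in NP.

Let $H$ be an instance of Hamiltonian Cycle. For each vertex $v$ of $H$, add two new vertices $v',v''$ and the three edges of the triangle $\Delta_v$ on $\{v,v',v''\}$. The resulting graph $G$ has $3n\ge 9$ vertices and is built in polynomial time. The new vertices $v'$ and $v''$ are adjacent and both have degree two. A cycle through either of them therefore uses all three edges of $\Delta_v$, so

$$\text{the only cycle through } v' \text{ or } v'' \text{ is } \Delta_v. \tag{1}$$

If $H$ has a Hamiltonian cycle, take it as the tertiary ring and take the triangles $\Delta_v$ as the local rings. This gives a YES answer for $G$.

Conversely, suppose that $G$ has a YES answer, with tertiary ring $T$. Each $v'$ lies on a local ring, so by (1) each $\Delta_v$ is a local ring. The cycle $T$ meets all $n\ge 3$ of these disjoint triangles, so it is not one of them. By (1) it contains no new vertex. Thus $T$ is a cycle of $H$, and since it meets every $\Delta_v$, it contains every $v$. Hence $T$ is a Hamiltonian cycle of $H$. $\square$

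The NP-hardness of the RSAP follows as in Carroll et al. (2013). When $R=3$ and $b$ is large enough that spurs are avoided whenever possible, RSAP-3D has answer YES exactly when there is an optimal topology without spurs. One more vertex per triangle removes any need for a large penalty and covers every ring bound.

**Corollary 4.2.** *For every fixed $R\ge 3$, it is NP-complete to decide whether a graph has a feasible topology with ring bound $R$. Hence the RSAP is NP-hard for every fixed $R\ge 3$, whatever the spur penalty and even with unit edge costs.*

*Proof.* A proposed topology can be checked in polynomial time. For hardness, form $G^+$ from the graph $G$ above by attaching a new leaf to each $v'$. Leaves lie on no cycle, so (1) holds in $G^+$.

A Hamiltonian cycle of $H$ gives a feasible topology as before, with the leaf edges as spurs. Conversely, in any feasible topology each leaf is attached by a spur, so each $v'$ lies on a local ring. The last paragraph of the previous proof now shows that the tertiary ring is a Hamiltonian cycle of $H$.

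Finally, an algorithm for the RSAP decides feasibility, and feasibility does not depend on the costs or on $b$. $\square$

## 5 Conclusion

We have proved that RSAP-3D is NP-complete, and that the RSAP is NP-hard, by attaching a triangle to each vertex of a graph. The reduction of Carroll et al. (2013) places the difficulty in choosing the local rings. Ours shows that the problem is already hard when the local rings are forced.

Carroll et al. found that three of their benchmark networks had no feasible topology. By Corollary 4.2, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm can recognise all such networks for any fixed $R\ge 3$.
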